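# Existence and nonexistence of ε-equilibria in infinite-horizon stopping games with asymmetric information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time nonzero-sum stopping games with an infinite horizon, integrable payoffs and no discounting. Every player has his own filtration and observes his own payoff processes. We prove that ε-equilibria in randomized stopping times exist, for any number of players, in two situations. In the first, information is nested, ties are broken by priority, and the signals satisfy an absolute continuity condition on finite horizons. In the second, the probability space is discrete, the filtrations and tie payoffs are arbitrary, and the relation "Player $i$ may gain in the long run by waiting for Player $j$" has no cycles. On discrete spaces we characterize the filtrations for which all games with priority have ε-equilibria. Finally, we construct a two-player game with nested information and without priority which has no ε-equilibrium for small ε. In it, one player privately observes a finite Markov chain, and the other has deterministic payoffs of period three.

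## 1 Introduction

### 1.1 Stopping games

In the game of Dynkin [5], two players watch a stochastic process and the first one to stop determines the payoffs. With an infinite horizon and no discounting, payoffs are discontinuous in the strategies, so fixed-point theorems do not apply directly. Nevertheless, Rosenberg *et al.* [19] proved that every zero-sum game has a value in randomized stopping times. Shmaya and Solan [21] proved that every two-player nonzero-sum game has ε-equilibria.

For more players, Hamadène *et al.* [7] obtained ε-equilibria under an order condition on the payoffs. Simon *et al.* [22] obtained them for three players, and for any number of players when the filtration is conditionally atomless. Games with constant deterministic payoffs were recently settled by Otte and by Moustakas (see [24, Appendix B]). In all these works the players share one filtration.

### 1.2 Asymmetric information

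When the filtrations differ, a player who continues reveals something about what he knows, and backward induction is unavailable. De Angelis *et al.* [4] proved that zero-sum games with general filtrations have a value under order and regularity conditions. Nonzero-sum results mostly concern special structures, such as the monotone games of Mamer [14] and the exit game of Kwon and Palczewski [12]. For one-shot games, Jacobovic *et al.* [10] showed that nested information ensures an equilibrium.

With an undiscounted infinite horizon, nested information is not enough. Gurel-Gurevich [6] gave a zero-sum stopping game with two states, one informed player and alternating moves which has no value. However, his uninformed player does not know his own payoffs. This distinction is familiar from repeated games with known own payoffs, where equilibria exist under one-sided private information (Shalev [20]) and may fail under two-sided private information (Koren [11]).

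Our starting point is the model of Jacobovic [9]. It has two players and a finite horizon, and each player observes his own payoffs. It has three further features:

- the filtrations are nested;
- ties are broken by priority;
- Player 1 weakly prefers stopping to being stopped.

An equilibrium is constructed there by adapting the scheme of Hamadène and Zhang [8].

### 1.3 The current work

We ask which of these features yield existence when the horizon is infinite. Throughout, each player observes his own payoffs.

1. Nested information and priority suffice, for any number of players and with no order condition, provided that the signals satisfy an absolute continuity condition (Theorem 1). On discrete spaces, all games with priority have ε-equilibria if and only if no two players have permanent two-sided uncertainty (Corollary 1).
2. On discrete spaces, the preference condition suffices by itself, and it has an $n$-player version (Theorem 2).
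3. Nested information alone does not suffice (Theorem 3). Thus the Shmaya–Solan theorem fails under one-sided private information even when both players observe their own payoffs.

To our knowledge, Theorem 1 is the first existence result for undiscounted nonzero-sum stopping games which allows permanent private information and imposes no order or convergence condition on the payoffs.

Section 2 states the results and explains the ideas behind them. Section 3 contains the proofs.

## 2 Game description and the main results

Let $I=\{1,\dots,n\}$, $\mathbb N=\{0,1,\dots\}$ and $\overline{\mathbb N}=\mathbb N\cup\{\infty\}$. On a probability space $(\Omega,\mathcal F,P)$, Player $i$ has a filtration $\mathbb F^i=(\mathcal F^i_t)_{t\in\mathbb N}$, and $\mathcal F^i_\infty\equiv\bigvee_t\mathcal F^i_t$. The space is *discrete* if $\Omega$ is finite or countable and each point is an event of positive probability.

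For every nonempty $S\subseteq I$, Player $i$ has an $\mathbb F^i$-adapted payoff process $R^{i,S}$ with $E\sup_t|R^{i,S}_t|<\infty$. If the players choose $t_1,\dots,t_n\in\overline{\mathbb N}$, he receives
$$
G_i(t_1,\dots,t_n)\equiv R^{i,S}_\theta\mathbf 1_{\{\theta<\infty\}},\qquad \theta=\min_j t_j,\quad S=\{j:t_j=\theta\}.
$$
We write $X^{ij}\equiv R^{i,\{j\}}$ for his payoff when Player $j$ stops alone. The game has *priority* if $R^{i,S}=R^{i,\{\min S\}}$ for all $i$ and $S$. In that case we say that Player $\min S$ *ends the game*.

A strategy of Player $i$ is a map $\tau_i:\Omega\times[0,1]\to\overline{\mathbb N}$ with $\{\tau_i\le t\}\in\mathcal F^i_t\otimes\mathcal B([0,1])$ for all $t$. Its second argument is a private uniform variable, independent of everything else. Let $J_i(\tau)\equiv EG_i(\tau_1,\dots,\tau_n)$.

**Definition 1.** A profile $\tau^*$ is an *ε-equilibrium* if $J_i(\tau_i,\tau^*_{-i})\le J_i(\tau^*)+\varepsilon$ for every $i$ and $\tau_i$. A game is *solvable* if it has an ε-equilibrium for every $\varepsilon>0$.

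**Remark 1.** By Fubini's theorem, it is enough to check deviations to ordinary stopping times. Also, a decision matters only if nobody has stopped before, so the players need not observe each other (compare [9, Theorem 1]).

### 2.1 Nested information

**Definition 2.** Information is *locally nested* if there are $T_0\in\mathbb N$ and a linear order $\succ$ on $I$, which may depend on $\omega$, such that for all $i\ne j$,
$$
\{i\succ j\}\in\mathcal F^i_{T_0}\cap\mathcal F^j_{T_0},\qquad A\cap\{i\succ j\}\in\mathcal F^i_t\quad\forall t\ge T_0,\ A\in\mathcal F^j_t. \tag{1}
$$

Thus $i\succ j$ means that $i$ is at least as well informed as $j$. The main example is $\mathcal F^1_t\supseteq\dots\supseteq\mathcal F^n_t$ for all $t$.

We also use a condition in the style of Milgrom and Weber [17] and Myerson and Reny [18].

**(D)** There are random elements $\xi_1,\xi_2,\dots$ such that each $\mathcal F^i_t$ is generated by finitely many of them, and the joint law of any finitely many of them is absolutely continuous with respect to the product of their marginals.

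A signal may be observed by several players. Condition (D) holds for signals with joint densities, and whenever each $\mathcal F^i_t$ is generated by a countable partition. It does not require absolute continuity over the infinite horizon.

**Theorem 1.** *If information is locally nested and (D) holds, then every game with priority is solvable.*

The idea is to give one player a deadline. Call a player *coercible* if the better-informed players can, in the long run, hold him to what he would get by stopping. The least-informed coercible player receives the deadline. Everybody above him knows it and can enforce it, and everybody below him is content never to stop. What remains is a finite-horizon game.

Threats of this kind are standard under complete information (Mertens and Neyman, see [16]; Thuijsman and Raghavan [23]; Mashiah-Yaakovi [15]). Here they work path by path, so they do not depend on the beliefs generated by earlier play.

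For the converse, say that players $i\neq j$ have *two-sided uncertainty* if there are $A\in\mathcal F^i_\infty$ and $B\in\mathcal F^j_\infty$ such that
$$
D\equiv A\cap B\cap\{P(B|\mathcal F^i_\infty)<1\}\cap\{P(A|\mathcal F^j_\infty)<1\} \tag{2}
$$
has positive probability.

**Proposition 1.** *If two players have two-sided uncertainty, then some game with priority and bounded payoffs on the given filtrations is not solvable.*

**Corollary 1.** *Fix $n$ filtrations on a discrete space. All games with priority on these filtrations are solvable if and only if no two players have two-sided uncertainty.*

### 2.2 Ordered payoffs

The next result needs neither nested information nor priority.

**Theorem 2.** *Let the space be discrete, with arbitrary filtrations. Assume that the players can be numbered so that*
$$
\limsup_{t\to\infty}X^{ij}_t\le\limsup_{t\to\infty}X^{ii}_t\quad\text{on }\Omega,\qquad\forall i<j. \tag{3}
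$$
*Then the game is solvable.*

For two players, (3) follows from the condition $X^{11}_t\ge X^{12}_t$ of [9]. It restricts neither the payoffs of Player 2 nor the payoffs at ties. By Proposition 1, it cannot be omitted even when $\Omega$ is finite.

In the proof we fine the players for waiting, and follow a path of equilibria as the fine decreases. Initially everybody stops early. Condition (3) implies that stopping can appear in a block of times, or disappear from it, only when a nearby earlier block carries substantial stopping probability. This is the rule of the East model [3] and of reversible pebbling [13], under which a bounded number of particles can travel only a bounded distance. Hence stopping never reaches the horizon.

### 2.3 A game with no ε-equilibrium

**Theorem 3.** *There is a two-player game with bounded payoffs which is not solvable, although each $\mathcal F^1_t$ is finite, $\mathbb F^2$ is trivial, and the payoffs of Player 2 are deterministic with period three.*

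This game satisfies every assumption of Theorem 1 except priority. We now define it.

Round $k\in\mathbb N$ consists of the times $r_k=3k$, $s_k=3k+1$ and $t_k=3k+2$. At time $0$, Player 1 learns his type, which is A, B or E with probability $1/3$ each.

Type A also observes a Markov chain, whose state in round $k$ is revealed at $r_k$. It starts *calm*. From calm it moves to *warned* with probability $1/100$ and otherwise stays calm. From warned it moves to *exposed*, and from exposed to calm.

Each entry below lists the payoff from stopping alone, from the opponent stopping alone, and from a tie. Here $c=10^4$.

| | $r_k$ | $s_k$ | $t_k$ |
|---|---|---|---|
| Player 2 | $(-3,\ c,\ 2c-3)$ | $(-1,-24,-1)$ | $(0,200,0)$ |
| Type B | $(-1,0,-1)$ | $(-1,0,-1)$ | $(-1,0,1)$ |
| Type E | $(0,2,0)$ | $(1,2,1)$ | $(0,0,0)$ |

Type A has $(-1,0,-1)$ at $r_k$ when warned, $(-11,-10,-11)$ at $s_k$ when exposed, and $(-11,0,-11)$ otherwise.

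Informally, type B prevents Player 2 from keeping a deadline. Type E wants to stop, but can do so only gradually, because otherwise Player 2 joins him. The last stops of type E force type A to react in advance. That reaction, in turn, makes type E unwilling to have stopped earlier.

**Remark 2.** We do not know whether Theorem 2 holds on general spaces satisfying (D), or whether an example as in Theorem 3 exists on a finite space.

## 3 Proofs of the main results and some auxiliary results

We begin with two reductions.

First, truncating payoffs at $\pm C$ changes the functions $J_i$ by an amount which tends to zero uniformly as $C\to\infty$. It preserves priority and (3). After rescaling, we may therefore assume $|R^{i,S}_t|\le1$ in the existence proofs.

Second, let the space be discrete and let $\Omega'\subseteq\Omega$ be finite and nonempty. Consider the game on $\Omega'$ with the conditional probability and the trace filtrations. Every stopping time on $\Omega$ restricts to one on $\Omega'$. Conversely, a stopping time $\tau$ on $\Omega'$ extends to $\Omega$: choose $A_t\in\mathcal F^i_t$ with $A_t\cap\Omega'=\{\tau=t\}$, and stop at the first $t$ with $\omega\in A_t$. So an ε-equilibrium on $\Omega'$ yields an $(\varepsilon+2P(\Omega\setminus\Omega'))$-equilibrium on $\Omega$. Hence discrete spaces may be replaced by finite ones.

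### 3.1 Proof of Theorem 1

The following finite-horizon fact is a routine consequence of (D).

**Lemma 1.** *Assume (D), and let $T\in\mathbb N$. Suppose the players choose randomized stopping times bounded by $T$, and their payoffs are arbitrary bounded measurable functions $g_i(\omega,t_1,\dots,t_n)$. Then a δ-equilibrium exists for every $\delta>0$.*

**Proof.** We may take the sets of signals generating $\mathcal F^i_t$ to increase with $t$. Let $\xi=(\xi_1,\dots,\xi_m)$ include all signals observed by time $T$, and let $Q$ be the product of their marginals. Replace $g_i$ by its conditional expectation given $\xi$, multiplied by the density of $\xi$ with respect to $Q$. This gives an equivalent game on the product space under $Q$, with integrable payoffs.

Choose finite partitions of the $m$ signal spaces, and payoffs $\tilde g_i$ which depend on $\xi$ only through the cells, such that
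$$
\sum_{t_1,\dots,t_n}E_Q|g_i-\tilde g_i|\le\delta/2 .
$$
The game with payoffs $\tilde g_i$ in which the players observe only the cells of their signals is finite. Hence it has a mixed equilibrium.

This remains an equilibrium when the signals themselves are observed. Indeed, under $Q$ we may generate $\xi$ by first drawing a representative from every cell, and then independently drawing the cells. Given the representatives, every stopping time is a stopping time of the finite game. The profile is therefore a δ-equilibrium for the payoffs $g_i$. ∎

#### The deadline and the threats

Fix $\delta>0$ and define
$$
a_i\equiv\limsup_t X^{ii}_t,\qquad m^i_t\equiv\min\big(\{0\}\cup\{X^{ij}_t:j\succ i\}\big),\qquad b_i\equiv\liminf_t m^i_t .
$$
Both $a_i$ and $b_i$ are $\mathcal F^i_\infty$-measurable. For integers $T_0\le N\le M$, put $\hat a_i\equiv E(a_i|\mathcal F^i_N)$, $\hat b_i\equiv E(b_i|\mathcal F^i_N)$ and
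$$
\sigma_i\equiv M\wedge\inf\{t\ge N:X^{ii}_t>\hat a_i-\delta\},\qquad \pi_{ji}\equiv\inf\{t>M:X^{ij}_t<\hat b_i+\delta\}.
$$
These are $\mathbb F^i$-stopping times. The first is the deadline of $i$, and the second is the time at which $j$ punishes $i$.

By martingale convergence, we can choose $N$ and then $M$ so that on an event $H$ with $P(H)\ge1-\delta$, for all $i$ and all $t\ge N$,
$$
X^{ii}_t\le\hat a_i+\delta,\qquad X^{ii}_{\sigma_i}>\hat a_i-\delta,\qquad m^i_t\ge\hat b_i-\delta,\qquad b_i<\hat b_i+\delta. \tag{4}
$$

Call $i$ coercible on $C_i\equiv\{\hat a_i\ge\hat b_i\}$. Let the *leader* $\ell$ be the $\succ$-lowest coercible player, if there is one. By (1),
$$
\{\ell=j\}=C_j\setminus\bigcup_{j'\ne j}\big(\{j\succ j'\}\cap C_{j'}\big)\in\mathcal F^j_N,
$$
and hence $\{\ell=j\}\cap\{i\succ j\}\in\mathcal F^i_N$.

Order pairs of a time and a player lexicographically. Define random maps $\phi_i:\overline{\mathbb N}\to\overline{\mathbb N}$ by $\phi_i(t)=t$ for $t<N$ and, for $t\ge N$,
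$$
\phi_i(t)\equiv\begin{cases}
\infty,&\text{if there is no leader or }\ell\succ i,\\
t\wedge\sigma_i,&\text{if }i=\ell,\\
t,&\text{if }i\succ\ell\text{ and }(t,i)<(\sigma_\ell,\ell),\\
\pi_{i\ell},&\text{if }i\succ\ell\text{ and }(t,i)>(\sigma_\ell,\ell).
\end{cases}
$$
At time $N$, Player $i$ knows whether he is the leader, is above the leader, or neither. If he is above the leader, then by (1) he knows $\ell$ and observes $\sigma_\ell$ and $\pi_{i\ell}$. Since $\sigma_\ell\le M<\pi_{i\ell}$, the map $\phi_i$ takes $\mathbb F^i$-stopping times to $\mathbb F^i$-stopping times. Moreover,
$$
\phi_i(t)=\phi_i(t\wedge(M+1)). \tag{5}
$$

**Lemma 2.** *On $H$, for all $i$ and all $t_1,\dots,t_n\in\overline{\mathbb N}$,*
$$
G_i\big(t_i,(\phi_j(t_j))_{j\ne i}\big)\le G_i\big(\phi_1(t_1),\dots,\phi_n(t_n)\big)+2\delta .
$$

**Proof.** We may assume $\phi_i(t_i)\ne t_i$, so that $t_i\ge N$.

*Case $i\succ\ell$.* The leader's time is at most $\sigma_\ell$. He precedes $i$ under both $t_i$ and $\phi_i(t_i)$, so the two payoffs coincide.

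*Case $i=\ell$.* Here $t_i>\sigma_i$. If another player precedes $(\sigma_i,i)$, the two payoffs coincide. Otherwise every $j\succ i$ uses $\pi_{ji}$, and the remaining opponents never stop. Then $\sigma_i$ yields more than $\hat a_i-\delta$. Under $t_i$ there are three possibilities:

- Player $i$ ends the game and gets at most $\hat a_i+\delta$.
- He is punished and gets less than $\hat b_i+\delta$.
- Nobody stops. Then $\pi_{ji}=\infty$ for all $j\succ i$. Since $m^i_t<\hat b_i+\delta$ infinitely often, his payoff $0$ is less than $\hat b_i+\delta$.

As $\hat b_i\le\hat a_i$, the claim follows.

*Remaining case.* Now $\hat a_i<\hat b_i$ and $\phi_i(t_i)=\infty$. The payoffs differ only if $i$ ends the game at $t_i$, which gives him at most $\hat a_i+\delta$. In that event the players below him never stop, since their times are either less than $N$ or infinite. Thus never stopping gives him either $0$ or $X^{ij}_t$ with $j\succ i$ and $t\ge N$. By (4), this is at least $\hat b_i-\delta$. ∎

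#### Completion of the proof

Apply Lemma 1 with $T=M+1$ to the payoffs $G_i(\phi_1(t_1),\dots,\phi_n(t_n))$. Let $\tau$ be a δ-equilibrium and put $\tau^*_i\equiv\phi_i(\tau_i)$. For any stopping time $\tau'$ of Player $i$, Lemma 2 and (5) give
$$
J_i(\tau',\tau^*_{-i})\le J_i\big(\phi_i(\tau'\wedge T),\tau^*_{-i}\big)+4\delta\le J_i(\tau^*)+5\delta. \qquad\blacksquare
$$

### 3.2 Proofs of Proposition 1 and Corollary 1

**Proof of Proposition 1.** Let $i,j,A,B$ be as in (2). For $\eta>0$, choose $N$ and events $A'\in\mathcal F^i_N$, $B'\in\mathcal F^j_N$ with $P(A\triangle A')\le\eta$ and $P(B\triangle B')\le\eta$. Define a game $\Gamma_\eta$ with priority as follows.

- Player $i$ gets $2$ if another player ends the game. If he ends it himself at time $t$, he gets $1$ when $t\ge N$ and $\omega\in A'$, and $-1$ otherwise.
- Player $j$ has the same payoffs with $B'$ in place of $A'$.
- Every other player gets $-1$ if he ends the game, and $0$ otherwise.

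Assume by contradiction that $\Gamma_\eta$ has an η-equilibrium $\tau$ for every $\eta>0$.

Given the realized times of his opponents, the best payoff of Player $i$ is $2$ if one of those times is finite, and $\mathbf 1_{A'}$ otherwise. The strategy "stop at $T$ on $A'$, and never stop elsewhere" attains it in the limit $T\to\infty$. The same holds for $j$, and every other player attains his best payoff by never stopping. Payoffs are integers, so all players receive their best payoffs outside an event of probability at most $n\eta$.

When they all do, at most one of the times is finite. It can only be $\tau_i$, on $A'$, or $\tau_j$, on $B'$. Moreover, one time is finite on $A'\cup B'$.

Let $f$ and $g$ be the probabilities, given $\omega$, that $\tau_i<\infty$ and that $\tau_j<\infty$. Then $E(fg)\le n\eta$. Since $f$ is $\mathcal F^i_\infty$-measurable,
$$
E\big[(1-f)\mathbf 1_AP(B^c|\mathcal F^i_\infty)\big]=P\big(\{\tau_i=\infty\}\cap (A\setminus B)\big)\le(n+2)\eta .
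$$
Hence $f\to1$ in probability on $D$ as $\eta\to0$, and similarly $g\to1$. So $\liminf E(fg)\ge P(D)>0$, a contradiction. ∎

**Proof of Corollary 1.** Necessity is Proposition 1. For sufficiency, let $\Pi_i(\omega)$ be the atom of $\mathcal F^i_\infty$ containing $\omega$. If $\Pi_i(\omega)$ and $\Pi_j(\omega)$ were not comparable by inclusion, they could serve as $A$ and $B$ in (2). So the atoms containing $\omega$ form a chain. This persists on restriction to a finite subset of $\Omega$, where all filtrations are constant from some time $T_0$ on.

On this finite space, put $i\succ j$ at $\omega$ if $\Pi_i(\omega)\subsetneq\Pi_j(\omega)$, or if these atoms coincide and $i<j$. The larger of the two atoms is a union of atoms of each of the two players, and the relation between $i$ and $j$ is constant on it. This gives (1), and Theorem 1 applies. ∎

### 3.3 Proof of Theorem 2

The next lemma is a continuous version of the reachability bound for the East model and for reversible pebbling. Its time-reversal argument follows the idea of [3, 13]. An index $l$ is *occupied* in a vector $u$ if $u_l>0$, and *vacant* otherwise.

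**Lemma 3.** *Let $\eta>0$, and let $u:[0,1]\to[0,\infty)^L$ be a continuous path along which, for every $l>n$,*
$$
0<u_l\le\eta\quad\Longrightarrow\quad u_{l'}>\eta\ \text{ for some }l'\in\{l-n,\dots,l-1\}. \tag{6}
$$
*Let $p\ge n$. Assume that all indices above $p$ are vacant in $u(0)$, and that at most $m$ of them are occupied in any $u(s)$. Then all indices above $p+(2^m-1)n$ are vacant along the whole path.*

**Proof.** We use induction on $m$, for all $L$ and $p$ at once. The case $m=0$ is trivial. Let $m\ge1$ and $q\equiv p+2^{m-1}n$. We claim that whenever an index above $q$ is occupied, so is an index in $(p,q]$.

Suppose this fails at $s_1$. Let $s_0<s_1$ be the last earlier point at which all indices above $q$ are vacant. On $(s_0,s_1]$, at most $m-1$ indices in $(p,q]$ are occupied. By continuity, the same holds at $s_0$. Apply the induction hypothesis to the first $q$ coordinates, run backwards from $s_1$ to $s_0$. It shows that all indices in $(q-n,q]$ are vacant on $[s_0,s_1]$.

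Slightly after $s_0$, all coordinates above $q$ are at most $\eta$, and one of them is positive. This contradicts (6) and proves the claim.

Thus at most $m-1$ indices above $q$ are occupied at any point. The induction hypothesis, with $q$ in place of $p$, completes the proof. ∎

#### The auxiliary games

We may assume that $\Omega$ is finite. Fix $\delta\in(0,1)$ and let $a_i\equiv\limsup_tX^{ii}_t$. By (3), there is $N\ge1$ such that all filtrations are constant from time $N$ on, and $X^{ij}_t\le a_i+\delta$ for all $j\ge i$ and $t\ge N$.

An *agent* is a pair $k=(i,A)$, where $A$ is an atom of $\mathcal F^i_N$. Let $K$ be the number of agents, and put
$$
\eta\equiv\delta/3,\qquad m\equiv\lceil(n+1)K/\eta\rceil,\qquad L\equiv2^mn+1 .
$$
Starting at $N$, choose consecutive finite intervals $B_1,\dots,B_L$ with the following property. Each $B_l$ contains distinct *designated times* $t_{k,l}$, one for each agent $k=(i,A)$, at which $X^{ii}\ge a_i-\delta$ on $A$. This is possible because $X^{ii}_t$ and $a_i$ are constant on $A$. After changing the payoffs by at most $\delta$, we may assume that
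$$
X^{ij}_t\le a_i\quad(j\ge i,\ t\ge N),\qquad X^{ii}_{t_{k,l}}=a_i\ \text{ on }A. \tag{7}
$$

Let $\lambda_0\equiv\delta/(L+1)$. For $\lambda\in[\lambda_0,3]$, define a finite game $\Gamma_\lambda$ in which the pure strategies are the stopping times with values in $\{0,\dots,\max B_L\}\cup\{\infty\}$. Whatever the others do, a player pays the fine

- $0$ if his time is less than $N$;
- $\lambda l$ if it is his agent's designated time in $B_l$;
- $\lambda l+\delta$ if it is another time in $B_l$;
- $\lambda(L+1)$ if it is $\infty$.

In equilibrium, an agent uses a time $t\ge N$ only if it is optimal, conditionally on $A$, among all permitted times from $N$ on. For a mixed profile $\tau$, let
$$
u_l\equiv\sum_{(i,A)}P(\tau_i\in B_l\,|\,A).
$$
Then $\sum_lu_l\le K$. In every state, the probability that some player's time lies in $B_l$ is at most $u_l$.

**Lemma 4.** *Every equilibrium of every $\Gamma_\lambda$ satisfies (6).*

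**Proof.** First suppose $u_l\le\eta$, and compare an agent's designated time in $B_l$ with another time in $B_l$. Before fines, (7) shows that the designated time is at least as good, unless an opponent's time lies in $B_l$. So the other time gains at most $2\eta<\delta$. Hence only designated times are used in $B_l$, and no ties occur there.

Now let $l>n$ and suppose $u_{l-n},\dots,u_l\le\eta$. We show by induction on $i$ that Player $i$ does not use the blocks $B_{l-n+i},\dots,B_l$. This gives $u_l=0$, as required.

Let $k$ be an agent of Player $i$, let $l-n+i\le l'\le l$, and compare $t_{k,l'}$ with $t_{k,l'-1}$. If an opponent stops before $t_{k,l'-1}$, the outcomes coincide. Otherwise the earlier time yields $a_i$. By the induction hypothesis, no player $j<i$ uses $B_{l'-1}\cup B_{l'}$. So the later time yields either $a_i$ or $X^{ij}_t\le a_i$ with $j>i$. The earlier time also has a strictly smaller fine, so $t_{k,l'}$ is not used. ∎

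#### Completion of the proof

Browder's theorem [2] states the following. If $C\subseteq\mathbb R^d$ is nonempty, compact and convex, and $F:[\alpha,\beta]\times C\to C$ is continuous, then $\{(\lambda,x):F(\lambda,x)=x\}$ has a connected component whose projection is $[\alpha,\beta]$.

Apply it to Nash's map for $\Gamma_\lambda$, whose fixed points are the equilibria. The set of pairs of a parameter and an equilibrium is semi-algebraic, so its components are path-connected [1]. We obtain a continuous path of such pairs, starting at $\lambda=3$ and ending at $\lambda=\lambda_0$.

At $\lambda=3$, all times are less than $N$ almost surely, since otherwise $\tau_i\wedge(N-1)$ would be strictly better. So $u=0$ at the start of the path.

By Lemma 4, every occupied index above $n$ either has $u_l>\eta$ or follows such an index by at most $n$ places. There are at most $K/\eta$ such indices, so at most $m$ indices above $n$ are occupied. Lemma 3 with $p=n$ shows that $u_L=0$ along the whole path.

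Let $\tau^*$ be the equilibrium at the end of the path. Under $\tau^*$, nobody uses a finite time in $B_L$ or later. By (7), in the game without fines, stopping after $B_L$ is therefore no better for agent $k$ than stopping at $t_{k,L}$. So only the deviations permitted in $\Gamma_{\lambda_0}$ matter. All fines in that game lie in $[0,2\delta]$. Hence $\tau^*$ is a $2\delta$-equilibrium for the payoffs (7), and a $4\delta$-equilibrium for the original payoffs. ∎

### 3.4 Proof of Theorem 3

Assume by contradiction that the game of Subsection 2.3 is solvable.

The strategies of Player 2 and of types B and E are distributions on $\overline{\mathbb N}$. In an ε-equilibrium, each of them puts mass at most $3\sqrt\varepsilon$ on times which are not $\sqrt\varepsilon$-optimal. Moving this mass to $\sqrt\varepsilon$-optimal times changes all payoffs by $O(\sqrt\varepsilon)$. We obtain a sequence of profiles, indexed by $\delta\to0$, in which:

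- every time used with positive probability by Player 2, type B or type E is δ-optimal for its user;
- the strategy of type A is δ-optimal.

All statements below hold for small $\delta$. We write $x\lesssim y$ for $x\le y+o(1)$, with an error uniform over times and rounds, and $x\approx y$ when both $x\lesssim y$ and $y\lesssim x$.

Let $\tau$ and $\nu$ be the times of Players 1 and 2, and put
$$
q(u)\equiv P(\tau=u),\qquad\rho(u)\equiv P(\tau\ge u),\qquad S(u)\equiv P(\nu\ge u).
$$
Let $f_k,g_k,h_k$ be the probabilities that $\nu$ equals $r_k,s_k,t_k$, respectively. Put
$$
\alpha_k\equiv c\,q(r_k),\qquad e_k\equiv24\,P(\text{type E},\ \tau=s_k),
$$
so that $\sum_ke_k\le8$. A finite time $u$ is *live* if $S(u)\ge\sqrt\delta$.

#### The incentives of Player 2 and of type E

Let $U$ be the supremum of Player 2's payoffs against $\tau$, and let
$$
w(u)\equiv U-\sum_{v<u}X^{21}_vq(v).
$$
Then
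$$
w(r_k)=w(s_k)+\alpha_k,\qquad w(s_k)=w(t_k)-24q(s_k),\qquad w(t_k)=w(r_{k+1})+200q(t_k). \tag{8}
$$
Since no time gives Player 2 more than $U$,
$$
w(r_k)\ge2\alpha_k-3\rho(r_k),\qquad w(s_k)\ge-\rho(s_k),\qquad w(t_k)\ge0,\qquad w(\infty)\ge0. \tag{9}
$$
If he uses a time, the corresponding inequality is an equality up to $\delta$. From (8) and (9),
$$
e_k\le w(t_k)+1,\qquad\alpha_k\le w(s_k)+3. \tag{10}
$$

For type E, define
$$
V(u)\equiv1+\sum_{r_k<u}f_k+\sum_{s_k<u}g_k-\sum_{t_k<u}h_k .
$$
His payoff is $V(u)$ at $u=s_k$, and $V(u)-S(u)$ at every other $u\in\overline{\mathbb N}$. Comparing with $s_k$, with $s_{k+1}$, and with distant times $s_j$, we see that
$$
\text{type E loses at least } S(r_k)\text{ at }r_k,\quad S(r_{k+1})\text{ at }t_k,\quad S(\infty)\text{ at }\infty. \tag{11}
$$

#### Step 1: Type B

Type B gets $h_k-S(r_{k+1})$ at $t_k$, gets $-S(u)$ at other finite times $u$, and gets $0$ at $\infty$. So any live time he uses is some $t_k$ with
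$$
h_k\ge S(r_{k+1})-\delta. \tag{12}
$$
At such a time $2h_k\ge S(t_k)-\delta>0$, and hence $w(t_k)\le\delta$.

Let $\beta$ be the probability that the type is B and $\tau$ is live. If $\beta>0$, then at the first live time $u$ used by B,
$$
\delta\ge w(u)\ge w(\infty)+200\beta-24 .
$$
Thus $\beta<1/6$. In particular, B uses a time which is not live, and such a time pays him at most $\sqrt\delta$. Consequently,
$$
\rho(u)\ge1/6\ \text{ for every live }u,\qquad h_k\lesssim S(r_{k+1})\ \text{ for every }k. \tag{13}
$$

#### Step 2: Type A

Call a stop of type A *justified* if it occurs at some $r_k$, he is warned, and $g_{k+1}>S(r_k)/20$.

Compare a stop at $u$ with never stopping, counting only payoffs on $\{\nu\ge u\}$. A warned stop at $r_k$ costs $S(r_k)$, whereas never stopping costs at most $10g_{k+1}+S(r_k)/10$. Any other stop costs $11S(u)$, whereas never stopping costs at most $10S(u)$. So an unjustified stop at $u$ loses at least $0.4S(u)$. By δ-optimality,
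$$
P(\text{type A makes an unjustified stop at a live time})\approx0. \tag{14}
$$
In particular, the differences $24q(s_k)-e_k$ over all live $s_k$ sum to $o(1)$.

Suppose $s_k$ is live and $g_k>0$. By (9) and (13), $w(s_k)\lesssim-1/6$, and so $e_k\gtrsim1/6$. Hence **at most 48 live times $s_k$ have $g_k>0$**. Type E uses each of them, so $V(s_{k+1})\le V(s_k)+\delta$. Therefore
$$
g_k\le h_k+\delta\quad\text{for every live }s_k. \tag{15}
$$

Suppose $r_k$ is live and $f_k>0$. By (8) and (9),
$$
\alpha_k\ge w(s_k)+3\rho(r_k)-\delta\ge2\rho(r_k)-\delta .
$$
Hence, for such $k$,
$$
\alpha_k\gtrsim1/3,\qquad w(r_k)\gtrsim1/6. \tag{16}
$$

#### Step 3: The final stops of type E

Pass to a subsequence along which the number of live $s_k$ with $g_k>0$ is constant, and each of these masses, listed chronologically, converges. Let $m$ be the round of the last one with a positive limit, and put $m=-1$ if there is none. The round $m$ may depend on $\delta$. Since Player 2 puts mass at most $\sqrt\delta$ on finite times which are not live,
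$$
\sum_{k>m}g_k\approx0 .
$$
The number $S_0\equiv S(r_{m+1})$ is bounded away from zero. Indeed, it equals $1$ if $m=-1$, and otherwise $S_0\gtrsim h_m\gtrsim g_m$ by (13) and (15).

Fix $\gamma>0$ and consider the rounds $k\ge m$ with $S(r_k)\ge\gamma$. Only type A stops at these $r_k$, and none of his stops there is justified. By (14) and (16),
$$
\text{these }\alpha_k\text{ sum to }o(1),\text{ and these }f_k\text{ vanish.} \tag{17}
$$
As $\gamma$ is arbitrary, $\sum_{k\ge m}f_k\approx0$.

Let $v$ be the last element of $\overline{\mathbb N}$ with $S(v)\ge\frac34S_0$. Player 2 uses $v$. By (17), $v$ is not of the form $r_k$. So $v\ge s_{m+1}$ and $w(v)\le\delta$. By (12), type B does not stop in $[r_{m+1},v)$.

We claim that type E uses only times $s_k<v$. By (11) and (13), he uses no time $u\le v$ which is not of the form $s_k$. If $v<\infty$, then Player 2 puts mass more than $S_0/4$ on $[r_{m+1},v]$. All but $o(1)$ of his mass on finite times from $r_{m+1}$ on lies on the times $t_k$. Hence
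$$
V(u)\lesssim V(s_{m+1})-S_0/4
$$
for all $u>v$, and also for $u=v$ if $v$ is of the form $s_k$. This proves the claim, and so
$$
\sum_ke_k=8. \tag{18}
$$

Summing (8) over $[s_{m+1},v)$ and using (14) and (17), we get $-1\le w(s_{m+1})\lesssim-\sum_{k>m}e_k$. Thus
$$
\sum_{k>m}e_k\lesssim1 .
$$
In particular, $m\ge0$ by (18).

#### Step 4: The rounds $m$, $m-1$ and $m-2$

By (15), $h_m>0$. So $w(t_m)\approx0$, and (10) gives $e_m\lesssim1$. By (18), $m\ge1$.

We have $w(s_m)\lesssim-1/6$, and $\alpha_m\approx0$ by (17). So $w(r_m)\lesssim-1/6$. Since $w(t_{m-1})\ge0$, (8) shows that $q(t_{m-1})$ is bounded away from zero. By (14) and Step 3, type B must use $t_{m-1}$. Step 1 now gives
$$
h_{m-1}\gtrsim S(r_m),\qquad w(t_{m-1})\approx0 .
$$
Hence $e_{m-1}\lesssim1$, and $m\ge2$ by (18).

Type E uses $s_m$, and $f_m=0$. So $g_{m-1}-h_{m-1}=V(s_m)-V(s_{m-1})\ge-\delta$. Therefore
$$
S(s_{m-1})=g_{m-1}+h_{m-1}+S(r_m)\lesssim3g_{m-1}. \tag{19}
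$$
In particular, $g_{m-1}$ is bounded away from zero.

Next, $w(s_{m-1})\lesssim0$, so (8) and (10) give $w(r_{m-1})\lesssim3$. If B uses $t_{m-2}$, then $w(t_{m-2})\approx0$. Otherwise $w(t_{m-2})\approx w(r_{m-1})$. In both cases $w(t_{m-2})\lesssim3$, and (8) and (10) give
$$
e_{m-2}\lesssim4,\qquad\alpha_{m-2}\lesssim6. \tag{20}
$$
Altogether $\sum_{k\ge m-2}e_k\lesssim7$. By (18), **type E uses a time before round $m-2$**.

#### Step 5: The contradiction

Let $p\in\{m-2,m-1\}$ and suppose $f_p>0$. Let $s_j$ be the last time before $r_p$ which type E uses. For $j\le k<p$, (8), (14) and (16) give
$$
w(t_k)\gtrsim w(r_p)\gtrsim1/6,
$$
so $h_k=0$. Hence $V(s_p)\ge V(s_j)+f_p$, which forces $f_p\le\delta$. We conclude that $f_{m-2}\approx0$ and $f_{m-1}\approx0$.

By (19), $S(r_{m-1})\lesssim3g_{m-1}$. By (13) and (15), $g_{m-2}\lesssim h_{m-2}\lesssim S(r_{m-1})$. Therefore
$$
S(r_{m-2})\lesssim9g_{m-1}.
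$$

Consider type A when he is warned at $r_{m-2}$ and has not stopped before. Stopping now costs him $S(r_{m-2})\lesssim9g_{m-1}$. Any other plan costs at least $10g_{m-1}$, because he then loses at least $10$ when $\nu=s_{m-1}$, and none of his payoffs is positive. So the probability that he reaches this situation and does not stop is $o(1)$.

In any given round, the chain is warned with probability at most $1/100$, and is not calm with probability at most $2/100$. By Step 2, at most 48 rounds $k\le m-3$ have $g_{k+1}>0$. So with probability at least $1/2$, the chain is warned in none of these rounds and is calm in round $m-3$. On this event, every stop of type A before $r_{m-2}$ is unjustified. Conditionally on it, he is warned in round $m-2$ with probability $1/100$. By (14),
$$
\alpha_{m-2}\gtrsim10^4\cdot\frac13\cdot\frac12\cdot\frac1{100}>16 .
$$
This contradicts (20). ∎
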